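# Tight Regret Bounds for Safe Lexicographic Linear Bandits with Oracle Access to the Current Arm Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue et al. [2026a] study linear bandits with $m$ ranked objectives, each protected by a baseline constraint with tolerance $\alpha$. Their regret on objective $i$ scales with $W^i(w)=1+w+\dots+w^{i-1}$, where $w$ bounds the trade-off between objectives, but their algorithms search the whole arm set. We ask what can be achieved with $Q$ linear optimizations per round over the current arm set, which may depend on past rewards. For $\mathrm{poly}(d,m,T)\le Q\le e^d$, put $D=d^{3/2}/\sqrt{\log Q}$. We give a safe algorithm with regret $\widetilde O(\rho_iD\sqrt T+D^2/\alpha^2)$. On convex arm sets, $\rho_i=W^i(w)$ and safety is stage-wise. On arbitrary compact sets, $\rho_i=(1+w)^{i-1}$ and safety is cumulative. For $d\ge 2m+4$, and $d$ and $T$ large enough, we match both terms up to logarithms by unconditional lower bounds in this oracle model. The first term is incurred on one of any two consecutive objectives. The second is incurred, for small $\alpha$, on the top objective. The factor $(1+w)^{i-1}$ persists even when the arm set never changes.

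## 1 Introduction

In a stochastic linear bandit, a learner picks an arm in $\mathbb R^d$ in each of $T$ rounds and observes a noisy linear reward. Optimism achieves regret $\widetilde O(d\sqrt T)$ however many arms there are [Dani et al., 2008; Abbasi-Yadkori et al., 2011]. Large arm sets cannot be enumerated, though, and are usually accessed by maximizing linear functions over them. Thompson sampling works in this way and has regret $\widetilde O(d^{3/2}\sqrt T)$ [Abeille and Lazaric, 2017].

Many applications have several objectives in order of priority, none of which may fall far below an incumbent policy. Xue et al. [2026a] formalized this setting and stated two bounds for objective $i$. The first is $\widetilde O(W^i(w)d\sqrt T+d^2/\alpha^2)$, for a cumulative constraint on arbitrary arm sets. The second has leading term $\widetilde O(W^i(w)d^{3/2}\sqrt T)$, for a stage-wise constraint on convex sets. For $w<1$, the factor $W^i(w)$ stays bounded however many objectives there are.

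Both algorithms filter the arm set objective by objective, and then look for a survivor with a wide confidence interval. Neither step is a linear optimization over the arm set. ***Which parts of these guarantees survive when the current arm set is available only through linear optimization?***

We answer this question for a budget of $Q$ oracle calls per round. Let $\mathrm{poly}(d,m,T)\le Q\le e^d$ and $D=d^{3/2}/\sqrt{\log Q}$. The lower bounds assume that $d\ge 2m+4$ and that $d$ and $T$ are large enough.

- **An algorithm (Theorem 1).** We obtain regret $\widetilde O(\rho_iD\sqrt T+D^2/\alpha^2)$. Here $\rho_i=W^i(w)$ on convex sets, with stage-wise safety, and $\rho_i=(1+w)^{i-1}$ on arbitrary sets, with cumulative safety.
- **The cost of the hierarchy (Theorem 2).** In both cases, every learner has regret $\Omega(\rho_jD\sqrt T)$ on one objective $j$ out of any two consecutive ones. With polynomially many calls, the whole product $W^i(w)d^{3/2}\sqrt T$ is therefore optimal on convex sets, up to logarithms. Without convexity, the optimal factor is exponential in $i$ for every $w>0$.
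- **The cost of safety (Theorem 3).** With two objectives and small $\alpha$, cumulative safety costs the top objective $\Omega(D^2/\alpha^2)$. It costs $\Omega(d^2/\alpha^2)$ even with unrestricted access to the arms, so the additive term in the first bound of Xue et al. is optimal.

The lower bounds with $D$ use arm sets that react to past rewards, and they require that earlier arm sets cannot be queried again. Each also holds with $d$ in place of $D$ on a fixed arm set, where neither condition plays a role. Appendix A discusses related work.

## 2 Problem Setting

**Notation.** We write $\|x\|_V=(x^\top Vx)^{1/2}$, $\mathbf 1$ for the all-ones vector and $\mathbb B$ for the Euclidean unit ball. Superscripts index objectives, and inequalities between vectors are coordinatewise. We set $W^0=0$, so that $W^i(w)=1+wW^{i-1}(w)$.

**Model.** In round $t$ the environment chooses a compact set $\mathcal X_t\subset\mathbb R^d$ and a baseline $b_t\in\mathcal X_t$. These may depend on the parameters and on past arms and rewards. The learner plays $x_t\in\mathcal X_t$ and observes $y_t^i=\mu^i(x_t)+\eta_t^i$ for $i\in[m]$, where $\mu^i(x)=\langle\theta^i,x\rangle$.

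Let $x_t^*$ maximize the vector $\mu(x)$ over $\mathcal X_t$ in lexicographic order. The gap vector and the regret are
$$\Delta_t(x)=\mu(x_t^*)-\mu(x),\qquad R^i(T)=\sum_{t=1}^T\Delta_t^i(x_t).$$

**Definition 1 (Safety).** The *stage-wise* constraint is $\mu(x_t)\ge(1-\alpha)\mu(b_t)$ for all $t$. The weaker *cumulative* constraint is $\sum_{s\le t}\mu(x_s)\ge(1-\alpha)\sum_{s\le t}\mu(b_s)$ for all $t$.

**Definition 2 ($Q$-learner).** In round $t$, a $Q$-learner receives $b_t$ and $\mu(b_t)$. It adaptively submits at most $Q$ vectors $q$. For each it receives a maximizer of $\langle q,x\rangle$ over $\mathcal X_t$, with ties broken by the environment. It has no other access to $\mathcal X_t$ and cannot query earlier arm sets. It plays an arm in the convex hull of $b_t$ and the arms of $\mathcal X_t$ that it has been shown. Its memory and computation are unlimited.

We use the assumptions of Xue et al. [2026a], with unit scales and with no positive lower bound on the baseline's gap.

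**Assumption 1.** Each $\eta_t^i$ is conditionally 1-sub-Gaussian. Noise may be dependent across objectives.

**Assumption 2.** All parameters and arms have norm at most 1.

**Assumption 3.** For all $i$ and $t$, $0\le\Delta^i_t(b_t)\le\Delta_u$ and $\mu^i(b_t)\ge\mu_\ell>0$.

**Assumption 4.** For a known $w>0$, every $x\in\mathcal X_t$ has $\Delta_t(x)\in\mathcal K_w$, where
$$\mathcal K_w=\{a\in\mathbb R^m:\ a^1\ge0,\ \ -a^i\le w\max_{j<i}a^j\ \text{ for } i\ge2\}.$$

Every vector in $\mathcal K_w$ is lexicographically nonnegative. The set is closed under nonnegative scaling and under adding nonnegative vectors, but it is not convex for $m\ge3$. We write $\gamma=\alpha\mu_\ell$, which the learner knows.

## 3 Algorithms

Our algorithm, LexOracle, finds a candidate by a version of the filter of Xue et al. [2025; 2026a]. It then moves from the baseline toward the candidate by a safe amount.

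**Initialization.** Fix $\delta\in(0,1)$. Put $\iota=\log(8mT/\delta)$, $\beta=2+\sqrt{(d+2)\iota}$ and $\xi=T^{-1/2}$. With $z_s=x_s-b_s$, define
$$V_t=4I+\sum_{s<t}z_sz_s^\top,\qquad \hat\theta_t^i=V_t^{-1}\sum_{s<t}z_s\big(y_s^i-\mu^i(b_s)\big).$$
Within a round we drop $t$. We write $f^i(x)=\langle\theta^i,x-b\rangle$ and $\hat f^i(x)=\langle\hat\theta^i,x-b\rangle$.

**Confidence Width.** Fix $k\in[d]$ and split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. Let $\mathcal U$ be the union of $\frac12$-nets of the blocks' unit spheres, with $|\mathcal U|\le d5^k$. Set $\kappa=2\sqrt{\lceil d/k\rceil}$ and
$$N(x)=\kappa\beta\max_{u\in\mathcal U}\langle u,V^{-1/2}(x-b)\rangle .$$
Considering the block of largest norm gives
$$\beta\|x-b\|_{V^{-1}}\le N(x)\le\kappa\beta\|x-b\|_{V^{-1}}\le\kappa\beta\qquad(x\in\mathbb B).\tag{1}$$

**Transformed Objectives.** For $a\in\mathbb R^m$, define recursively
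$$\Phi^i(a)=a^i+w\sum_{j<i}\Phi^j(a),\qquad \bar\Phi^i=\Phi^i/(1+w)^{i-1}.$$
By induction, $\bar\Phi^i(a)$ is a convex combination of $a^1,\dots,a^i$.

**Modes.** A mode specifies a search domain $\mathcal S$, working objectives $g$ and a trade-off $\omega$. The estimate $\hat g$ is formed from $\hat f$ as $g$ is from $f$.

| Mode | $\mathcal S$ | $g^i$ | $\omega$ |
|---|---|---|---|
| Convex | $\mathcal X_t$ | $f^i$ | $w$ |
| Hull | $\operatorname{conv}\mathcal X_t$ | $\bar\Phi^i(f)$ | $0$ |
| List | a finite list of arms | $f^i$ | $w$ |

For List mode, let $\psi$ be the convex combination of the $\theta^i$ such that $\langle\psi,x-b\rangle=\frac1m\sum_i\bar\Phi^i(f(x))$. Let $\hat\psi$ be the same combination of the $\hat\theta^i$, and put $\nu=1/(2m(1+w)^{m-1})$. The list consists of the oracle's answers on a $\nu\beta$-net, in the $V$-norm, of $\{q:\|q-\hat\psi\|_V\le2\beta\}$. At most $(5/\nu)^d$ calls are needed. This mode uses $N(x)=2\beta\|x-b\|_{V^{-1}}$ and $\kappa=2$, so (1) still holds.

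**Arm Selection.** Call a point of $\mathcal S$ *nearly feasible* for a list $\mathcal C$ of constraints if it violates each by at most $\xi$. The routine $\mathrm{Opt}(F,\mathcal C)$ returns a nearly feasible point whose $F$-value is at least that of every feasible point, minus $\xi$. Its output is an average of oracle answers. Appendix B gives the implementation.

**Algorithm 1: Candidate.** For $C=\kappa\beta,\ \kappa\beta/2,\ \kappa\beta/4,\dots$:

1. Let $\mathcal C$ consist of $N(x)\le C$ and $\hat f^i(x)\ge-C$ for $i\in[m]$.
2. For $i=1,\dots,m$, compute $x^{(i)}=\mathrm{Opt}(\hat g^i,\mathcal C)$ and add to $\mathcal C$ the constraint
$$\hat g^i(x)\ge\hat g^i(x^{(i)})-(8W^i(\omega)-5)C.$$
3. Compute $\bar x=\mathrm{Opt}(N,\mathcal C)$. If $C\le\max\{4N(\bar x),8\xi\}$, return $(\bar x,C)$.

**Algorithm 2: LexOracle.** In Hull and List modes, first play the baseline for $n_0=\lceil\iota/\gamma^2\rceil$ rounds. In every other round:

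1. Obtain $(\bar x_t,C_t)$ from Candidate.
2. Set $p_t=\min\{1,\gamma/(8C_t)\}$ and $\tilde x_t=b_t+p_t(\bar x_t-b_t)$.
3. In Convex mode, play $\tilde x_t$. Otherwise play a random arm with mean $\tilde x_t$, drawn from $b_t$ and the oracle answers.

If Opt fails or the budget runs out, the algorithm plays $b_t$. Neither happens on the confidence event used in the proof.

**Theorem 1.** *Suppose Assumptions 1–4 hold. There is a polynomial $P=P(d,m,T,\log(1/\delta))$ such that, in each row below, with probability at least $1-\delta$, LexOracle satisfies the stated constraint and, for all $i\in[m]$,*
$$R^i(T)=O\!\left(\rho_iD\,\iota\sqrt T+\frac{\Delta_uD^2\iota^2}{\alpha^2\mu_\ell^2}\right).$$

| Mode | Arm sets | Constraint | Calls per round | $\rho_i$ | $D$ |
|---|---|---|---|---|---|
| Convex | convex | stage-wise | $5^kP$ | $W^i(w)$ | $d^{3/2}/\sqrt k$ |
| Hull | arbitrary | cumulative | $5^kP$ | $(1+w)^{i-1}$ | $d^{3/2}/\sqrt k$ |
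| List | arbitrary | cumulative | $(10m(1+w)^{m-1})^d$ | $W^i(w)$ | $d$ |

**Remark 1.** We may take $P\ge\max\{T,5\}$. For $P^2\le Q\le e^d$, the choice $k=\lfloor\frac12\log_5Q\rfloor$ in the first two rows gives a $Q$-learner with $D=O(d^{3/2}/\sqrt{\log Q})$. For $k=1$, stage-wise safety costs $\widetilde O(d^3/\alpha^2)$. Under the same assumptions, the explicit additive term in Theorem 2 of Xue et al. [2026a] has order $d^3/\alpha^4+d^4/\alpha^2$, up to logarithms.

## 4 Lower Bounds

In this section $c>0$ and $d_0$ are absolute constants. An *instance* is an environment satisfying Assumptions 1–4.

### 4.1 The Cost of the Hierarchy

We place the optimal arm outside a known set, in a direction that the learner is unlikely to query. This gives it a small bonus $\varepsilon$ in every objective. Assumption 4 then allows its rewards on objectives $i-1$ and $i$ to be either of two very different pairs. The learner cannot tell which pair it must match.

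**Theorem 2.** *Let $w>0$, $2\le i\le m$ and $d\ge\max\{d_0,2m+4\}$. Consider either convex arm sets, with $\rho_j=W^j(w)$, or arbitrary arm sets, with $\rho_j=(1+w)^{j-1}$. Let $T\ge9m^3\rho_i^2d^3$. For every $Q$-learner, safe or not, there are an instance with $\mu_\ell=\frac18$, $\Delta_u=1$ and an index $j\in\{i-1,i\}$ such that $R^j(T)\ge0$ always and*
$$\Pr\big(R^j(T)\ge c\,\rho_jD\sqrt T\big)\ge\tfrac13 .$$
*This holds with each of the following choices of $D$:*

*(a) $D=d^{3/2}/\sqrt{\log Q}$, if $T\le Q\le e^d$;*

*(b) $D=d\,(TQ)^{-4/d}$, for any $Q\ge1$, with the same arm set in every round.*

**Remark 2.** The statement involves two objectives because a learner could optimize any single one and ignore the rest. The instances use the same Gaussian noise for all objectives. With independent noise, the same proof loses a factor $\sqrt m$.

**Remark 3.** Consider arbitrary arm sets with $i=m$. For fixed $w<1$ and the smallest permitted $T$, we have $m=O(\log T)$, and part (a) gives regret $\Omega(T/\log^2Q)$. With full access to the arms, the regret is $\widetilde O(d\sqrt T)$ for fixed $\alpha$.

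Part (b) shows how many calls close this gap. Fix $w$, $\alpha$ and $\delta<\frac13$. Let $m\to\infty$, with $d,T\le e^{O(m)}$ satisfying the hypotheses. Since $(1+w)^{j-1}/W^j(w)=e^{\Omega(j)}$, regret $\widetilde O(W^j(w)d\sqrt T)$ on all objectives forces $Q\ge e^{\Omega(dm)}$. List mode shows that $e^{O(dm)}$ calls suffice.

### 4.2 The Cost of Safety

**Theorem 3.** *Let $m=2$, $w>0$, $d\ge d_0$, $0<\alpha\le1/100$ and $T\ge D^2/\alpha^2$. Suppose a learner satisfies the cumulative constraint with probability at least $9/10$ on every instance with convex arm sets, $\mu_\ell=\frac14$ and $\Delta_u=\frac13$. Then on some such instance*
$$\Pr\big(R^1(T)\ge cD^2/\alpha^2\big)\ge\tfrac12 .$$
*This holds with each of the following choices of $D$:*

*(a) $D=d^{3/2}/\sqrt{\log Q}$, for a $Q$-learner with $T\le Q\le e^d$;*

*(b) $D=d$, for any learner, with a fixed and fully known arm set.*

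**Remark 4.** In these instances the top objective is known, and its baseline gap is $\frac13$. For a single objective with a constant baseline gap, cumulative safety costs only $\widetilde O(d^2/\alpha)$ [Kazerouni et al., 2017]. Protecting a second objective can therefore raise the price paid by the first by a factor of order $1/\alpha$. By Theorem 1, the two constraints then have the same worst-case price on convex sets, up to logarithms.

## 5 Conclusion and Future Work

We gave matching upper and lower bounds on both terms of the regret for safe lexicographic learners that access the current arm set by linear optimization. The oracle budget determines the dependence on the dimension. Convexity determines whether the hierarchy costs $W^i(w)$ or $(1+w)^{i-1}$.

We have not determined the exact dependence on $Q$ between $e^d$ and $e^{\Theta(dm)}$. For learners that may query earlier arm sets, our only lower bounds are the fixed-set ones, Theorems 2(b) and 3(b).

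## A Related Work

### A.1 Stochastic Linear Bandits

Dani et al. [2008] replaced the confidence ellipsoid by a polytope at a cost of $\sqrt d$, and our width $N$ extends that device. Hamidi and Bayati [2020] showed that Thompson sampling needs its variance inflation, which is a statement about one algorithm. For one objective on a fixed arm set, Gopalan [2026] obtains $O(d\sqrt T)$ regret with one oracle call per round. Jin [2026] studies the statistical cost of arm sets that depend on the parameter and the history.

Hiding a point outside a ball, and the ratio $\sqrt{d/\log Q}$, come from work on approximating radii of convex bodies [Brieden et al., 2001]. We combine this idea with the Gaussian prior of Rusmevichientong and Tsitsiklis [2010].

### A.2 Safety-Constrained Bandits

Wu et al. [2016] introduced the cumulative constraint and proved a lower bound proportional to $1/\alpha$. They also considered building a budget by playing the baseline first. Pacchiano et al. [2025] proved a lower bound inversely quadratic in the slack for stage-wise constraints, with no dimension factor on that term. Mixing with the baseline appears in Khezeli and Bitar [2020] and Moradipari et al. [2020]. Scaling an optimistic direction until it is safe appears in Hutchinson et al. [2024].

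### A.3 Multi-Objective Bandits

Step 2 of Candidate and its inductive analysis are adapted from Xue et al. [2025; 2026a]. Xue et al. [2026b] scalarize with weights $(1+w)^{m-i}$, which our maps $\Phi^i$ refine. They point out that filtering replaces powers of $1+w$ by powers of $w$. Theorem 2 shows that, without convexity, this improvement is out of reach with $e^d$ oracle calls per round.

## B Proof of Theorem 1

We use two results of Abbasi-Yadkori et al. [2011, Theorem 2 and Lemma 11]. With our constants, the first gives an event of probability at least $1-\delta/4$ on which $\|\hat\theta^i_t-\theta^i\|_{V_t}\le\beta$ for all $i$ and $t$. The second gives
$$\sum_t\|z_t\|^2_{V_t^{-1}}\le2d\iota.\tag{2}$$
We work on this confidence event. By (1), $|\hat f^i-f^i|\le N$ and $|\hat g^i-g^i|\le N$. Let $G(x)=g(x^*)-g(x)$.

**Lemma 1.** *For every $x\in\operatorname{conv}\mathcal X_t$ and $i\in[m]$, the vector $a=\Delta(x)$ satisfies $\Phi^i(a)\ge0$ and*
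$$-w\sum_{j<i}\Phi^j(a)\le a^i\le\Phi^i(a).$$

**Proof.** First let $x\in\mathcal X_t$. We have $\Phi^1(a)=a^1\ge0$. If $\Phi^j(a)\ge0$ for all $j<i$, then $a^j\le\Phi^j(a)$ for those $j$. Assumption 4 gives
$$-a^i\le w\max_{j<i}a^j\le w\sum_{j<i}\Phi^j(a),$$
so $\Phi^i(a)\ge0$. By linearity, nonnegativity extends to the hull. The two bounds then follow from the recursion. □

Hence, in every mode, $G(x)\in\mathcal K_\omega$ for all $x\in\mathcal S$.

**Lemma 2.** *Some $x^\circ\in\mathcal S$ satisfies $|\hat f^i(x^\circ)-f^i(x^*)|\le N(x^\circ)$ for all $i$, and hence the same inequality for $g$.*

**Proof.** In Convex and Hull modes, take $x^\circ=x^*$.

In List mode, put $z^*=x^*-b$. Choose $e$ with $\|e\|_V=1$ and $\langle e,z^*\rangle=\|z^*\|_{V^{-1}}$. Some net point $q$ is within $\nu\beta$ of $\psi+\nu\beta e$. It satisfies $\langle q,z^*\rangle\ge\langle\psi,z^*\rangle$ and $\|q-\psi\|_V\le2\nu\beta$. The oracle's answer $x^\circ$ to $q$ therefore has
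$$\langle\psi,z^*\rangle\le\langle q,x^\circ-b\rangle\le\langle\psi,x^\circ-b\rangle+\nu N(x^\circ).$$
Thus $\sum_j\bar\Phi^j(\Delta(x^\circ))\le m\nu N(x^\circ)$. By Lemma 1,
$$|\Delta^i(x^\circ)|\le(1+w)^{m-1}m\nu N(x^\circ)=N(x^\circ)/2.$$
In this mode the estimation error at $x^\circ$ is also at most $N(x^\circ)/2$. □

**Lemma 3.** *Candidate returns $(\bar x,C)$ with $C\le4N(\bar x)+8\xi$ and, for all $i$,*
$$\Delta^i(\bar x)\le8\rho_iC,\qquad f^i(\bar x)\ge-4C .$$

**Proof.** We show that each pass starts with $N(x^\circ)\le C$ and $C\ge4\xi$. The first pass does, by (1) and $\kappa\beta\ge4$.

In such a pass, $x^\circ$ satisfies the constraints of Step 1, because $\hat f^i(x^\circ)\ge f^i(x^*)-C\ge-C$ by Assumption 3. Any nearly feasible $x$ has $N(x)\le2C$, and hence $f^i(x)\ge-C-\xi-2C\ge-4C$.

Write $W^i=W^i(\omega)$. We claim that after iteration $i$ of Step 2, $x^\circ$ is feasible and every nearly feasible $x$ has $G^i(x)\le8W^iC$. Assume this for smaller indices. Since $G(x^{(i)})\in\mathcal K_\omega$,
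$$-G^i(x^{(i)})\le8\omega W^{i-1}C=8(W^i-1)C.$$
This includes the case $i=1$. Therefore
$$\hat g^i(x^{(i)})\le g^i(x^*)+(8W^i-6)C\le\hat g^i(x^\circ)+(8W^i-5)C,$$
so $x^\circ$ satisfies the new constraint. Opt also guarantees $\hat g^i(x^{(i)})\ge\hat g^i(x^\circ)-\xi\ge g^i(x^*)-C-\xi$. Any nearly feasible $x$ thus has
$$g^i(x)\ge\hat g^i(x^{(i)})-(8W^i-5)C-\xi-2C\ge g^i(x^*)-8W^iC .$$
This proves the claim.

If the pass does not return, then $C>8\xi$ and $N(x^\circ)\le N(\bar x)+\xi<C/2$, as the next pass requires. If it returns, the claim bounds $G^i(\bar x)$. In Convex and List modes, $\Delta^i=G^i$. In Hull mode, $W^i(0)=1$ and Lemma 1 gives $\Delta^i\le(1+w)^{i-1}G^i$. □

**Bounding the Regret.** Let $e_t=p_tC_t=\min\{C_t,\gamma/8\}$. Let $\mathbb E_t$ average over the draw in Step 3 of LexOracle, and put $Y_t=\|z_t\|^2_{V_t^{-1}}\in[0,1]$. Lemma 3, (1) and Jensen's inequality give
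$$e_t\le4\kappa\beta\|\tilde x_t-b_t\|_{V_t^{-1}}+8\xi\le4\kappa\beta\sqrt{\mathbb E_tY_t}+8\xi .$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_t(\frac12\mathbb E_tY_t-Y_t)$ is a supermartingale. By (2), with probability at least $1-e^{-\iota}$ we have $\sum_t\mathbb E_tY_t\le6d\iota$. In that case
$$\sum_te_t^2\le\mathcal E^2:=200\kappa^2\beta^2d\iota=O(D^2\iota^2).$$
It follows that $\sum_te_t\le\mathcal E\sqrt T$, and that $p_t<1$ in at most $64\mathcal E^2/\gamma^2$ rounds.

By Lemma 3, $\Delta_t^i(\tilde x_t)\le(1-p_t)\Delta_u+8\rho_ie_t$. The differences $\mu^i(\tilde x_t)-\mu^i(x_t)$ have conditional mean zero and range of length at most 2. By Azuma's inequality, outside a further event of probability $me^{-\iota}$,
$$R^i(T)\le8\rho_i\mathcal E\sqrt T+\Delta_u\big(n_0+64\mathcal E^2/\gamma^2\big)+\sqrt{2T\iota}\qquad\text{for all } i.$$

**Safety.** Lemma 3 gives $f^i(\tilde x_t)\ge-4e_t\ge-\gamma/2$. Since $\gamma\le\alpha\mu^i(b_t)$, Convex mode is stage-wise safe.

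In the other modes, let $Z_n$ be the sum of $\mu^i(\tilde x_t)-\mu^i(x_t)$ over the first $n$ rounds after the warm-up. By Hoeffding's lemma, $\exp(\gamma Z_n-n\gamma^2/2)$ is a supermartingale. By Ville's inequality, outside an event of probability $me^{-\iota}$, we have $Z_n\le n\gamma/2+\iota/\gamma$ for all $n$ and $i$. Then
$$\sum_{t\le n_0+n}\big(\mu^i(x_t)-\mu^i(b_t)\big)\ge-n\gamma-\iota/\gamma\ge-\gamma(n_0+n),$$
which implies the cumulative constraint. The failure probabilities sum to at most $\delta/4+(2m+1)e^{-\iota}\le\delta$.

**Counting Oracle Calls.** In List mode, Opt is enumeration. In the other modes, $N$ is a maximum of $|\mathcal U|$ affine functions, so all constraints are affine, and $N$ is maximized one piece at a time. All gradients have norm at most $\kappa\beta$.

Write the constraints as $\ell_j\ge0$, and discard those that hold throughout $\mathbb B$. Each remaining $\ell_j$ vanishes somewhere in $\mathbb B$, so $|\ell_j|\le H:=2\kappa\beta$ there.

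We use the method of Freund and Schapire [1999]. Run exponential weights over the $J$ constraints with losses $\ell_j(x)$, where at each step $x$ is the oracle's maximizer of the weighted average. After $s$ steps, the average regret is at most $H\sqrt{2\log J/s}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. So if the system is feasible, the average of $O(H^2\xi^{-2}\log(2J))$ answers violates each constraint by at most $\xi/2$.

To maximize an affine $F$, repeat this with the extra constraint $F\ge v$, for each $v$ in a grid of spacing $\xi/2$ on $F(\mathbb B)$. Return the best nearly feasible output. The largest grid value not exceeding the optimum shows that this meets the specification of Opt.

Candidate makes $O(\log(\kappa\beta T))$ passes, each with $m+|\mathcal U|$ such maximizations. The total is at most $5^kP$ calls. □

## C Proof of Theorem 2

### C.1 Hiding an Arm

Consider the following *probing experiment*. Draw $\phi\sim\mathcal N(0,\tau^2I_n)$. In round $t\le T$, a randomized strategy lists at most $Q$ vectors $q\in\mathbb R^n$ and gets no feedback on them. It then picks $s_t\in\mathbb B$ and observes $o_t=\langle\phi,s_t\rangle+\eta_t$, with independent standard Gaussian noise.

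Given the strategy's random seed and $o_1,\dots,o_{t-1}$, the vectors listed in round $t$ are fixed, and $\phi\sim\mathcal N(\hat\phi_t,\tau^2S_t)$, where
$$S_t=\Big(I+\tau^2\sum_{u<t}s_us_u^\top\Big)^{-1}\preceq I,\qquad\hat\phi_t=\tau^2S_t\sum_{u<t}s_uo_u .$$
Take $\tau^2=n/T$. Then $\operatorname{tr}S_t^{-1}\le2n$, so $\operatorname{tr}S_t\ge n/2$ and $\det S_t\ge2^{-n}$.

For $r\sim\mathcal N(0,S)$ with $S\preceq I_n$, Lemma 1 of Laurent and Massart [2000] gives
$$-2\sqrt{nx}\le\|r\|^2-\operatorname{tr}S\le2\sqrt{nx}+2x$$
with probability at least $1-2e^{-x}$. If $\operatorname{tr}S\ge n/2$, taking $x=n/64$ yields
$$\Pr\big(\|r\|\notin[\sqrt n/2,\,2\sqrt n]\big)\le2e^{-n/64}.\tag{3}$$
Call $\phi$ *typical* if $\tau\sqrt n/2\le\|\phi\|\le2\tau\sqrt n$. Throughout, $n\ge2^{14}$, so $\phi$ is typical with probability at least $7/8$.

**Lemma 4.** *Choose $M$ and $\varepsilon$ in either of the following ways:*

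*(a) $M=\sqrt{2n/\Lambda}$ and $\varepsilon=n^{3/2}/(8\sqrt{\Lambda T})$, where $\log(32TQ)\le\Lambda\le2^{-14}n$;*

*(b) $M=2$ and $\varepsilon=n\,(8TQ)^{-2/(n-1)}/(400\sqrt T)$.*

*There are vectors $h_t$, determined by $\phi$ and $(s_u,o_u)_{u<t}$, such that for every typical $\phi$ and every history,*
$$\|h_t\|\le M,\qquad\langle\phi,h_t\rangle\ge\|\phi\|+\varepsilon.\tag{4}$$
*In case (b), $h_t$ depends only on $\phi$. For every strategy, there is a typical $\phi$ for which the following event $\mathcal H$ has probability at least $3/4$: in every round $t$, each listed $q$ satisfies $\langle q,h_t\rangle\le\|q\|$.*

**Proof.** It suffices to show that, under the prior, the event "$\phi$ is typical and $\mathcal H$ fails" has probability at most $1/8$. Averaging over $\phi$ then gives the last claim.

*Case (a).* Here $\varepsilon=\tau n/(8\sqrt\Lambda)\ge16\tau\sqrt n$. Let $r_t=(\phi-\hat\phi_t)/\tau$. Set $h_t=r_t/\sqrt{2\Lambda}$ if this vector satisfies (4). Otherwise set $h_t=M\phi/\|\phi\|$, which satisfies (4) because $(M-1)\|\phi\|\ge M\tau\sqrt n/4\ge\varepsilon$.

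Conditionally on the past, $r_t\sim\mathcal N(0,S_t)$. Apply (3) and the Gaussian tail bound in each round. Outside an event of probability $T(Q+3)e^{-\Lambda}\le1/8$, for all $t$ and all $q$ listed in round $t$,
$$\tfrac{\sqrt n}2\le\|r_t\|\le2\sqrt n,\qquad\langle\hat\phi_t,r_t\rangle\ge-\sqrt{2\Lambda}\,\|\hat\phi_t\|,\qquad\langle q,r_t\rangle\le\sqrt{2\Lambda}\,\|q\| .$$
If $\phi$ is also typical, then $\|\hat\phi_t\|\le4\tau\sqrt n$. Since $\langle\phi,r_t\rangle=\tau\|r_t\|^2+\langle\hat\phi_t,r_t\rangle$,
$$\frac{\langle\phi,r_t\rangle}{\sqrt{2\Lambda}}-\|\phi\|\ge\frac{\tau n}{4\sqrt{2\Lambda}}-6\tau\sqrt n\ge\Big(\sqrt2-\frac38\Big)\varepsilon\ge\varepsilon .$$
So $h_t=r_t/\sqrt{2\Lambda}$ in every round, and $\mathcal H$ holds.

*Case (b).* Put $n'=n-1$, $\zeta=(8TQ)^{-2/n'}/200$ and $h_t=(1+\zeta)\phi/\|\phi\|$. Then (4) holds, since $\zeta\|\phi\|\ge\varepsilon$.

Suppose $\phi$ is typical and $\langle q,h_t\rangle>\|q\|$. The projection $\phi_\perp$ of $\phi$ onto $q^\perp$ then satisfies
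$$\|\phi_\perp\|^2\le\big(1-(1+\zeta)^{-2}\big)\|\phi\|^2\le8\zeta n\tau^2.$$
Since $S_t\preceq I$, its compression to $q^\perp$ has determinant at least $\det S_t\ge2^{-n}$. The conditional density of $\phi_\perp$ is therefore at most $2^{n/2}(2\pi\tau^2)^{-n'/2}$. A ball of radius $\varrho$ in $\mathbb R^{n'}$ has volume at most $(2\pi e\varrho^2/n')^{n'/2}$. The probability for one listed vector is thus at most
$$2^{n/2}(8e\zeta n/n')^{n'/2}\le(200\zeta)^{n'/2}=\frac1{8TQ}.$$
A union bound finishes the proof. □

### C.2 Amplifying the Bonus

**Lemma 5.** *For either choice of $\rho$ in Theorem 2, there are a finite set $\mathcal V\subset\mathbb R^m$, points $v_+,v_-\in\operatorname{conv}\mathcal V$, and numbers $L=\rho_{i-1}$ and $L'\ge\rho_i/2$, such that every $v\in\mathcal V$ satisfies:*

1. *$v_\pm-v+\mathbf 1\in\mathcal K_w$;*
2. *the numbers $(v_+^{i-1}-v^{i-1})/L$ and $(v_-^i-v^i)/L'$ are nonnegative and sum to 1;*
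3. *$\|v\|\le m^{3/2}\rho_i$.*

*When $\rho_j=W^j(w)$, property 1 holds for all $v\in\operatorname{conv}\mathcal V$.*

**Proof.** All coordinates after the $i$-th are zero, and we omit them.

*The case $\rho_j=W^j(w)$.* Let $u^j=(-1)^{i-1-j}W^j(w)$ for $j\le i$. Take $v_\pm=\pm u/2$, $\mathcal V=\{v_+,v_-\}$ and $L'=W^i(w)$.

The first coordinate of $\mathbf 1\pm u$ is nonnegative. Any negative coordinate equals $1-W^j(w)=-wW^{j-1}(w)$, and it is preceded by $1+W^{j-1}(w)$. So $\mathbf 1\pm u\in\mathcal K_w$. For $v\in\operatorname{conv}\mathcal V$, there is $\lambda\in[0,1]$ such that
$$v_\pm-v+\mathbf 1=\lambda(\mathbf 1\pm u)+(1-\lambda)\mathbf 1\in\mathcal K_w.$$
Properties 2 and 3 are immediate.

*The case $\rho_j=(1+w)^{j-1}$.* For $i=2$ the previous construction applies, so let $r=i-2\ge1$. Put
$$A=\sum_{k=1}^r(1+w)^{k-1},\qquad L=1+wA=(1+w)^r,\qquad L'=\max\{1,w\}L .$$
For $k\in[r]$, define $u_k\in\mathbb R^r$ by
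$$\mathbf 1-u_k=(0,\dots,0,\,A,\,-wA,\dots,-wA),$$
with $A$ in position $k$. Let
$$\mathcal V=\{(u_k,L,0),\ (u_k,0,L'):k\in[r]\},\qquad v_+=(\mathbf 0,L,0),\qquad v_-=(\mathbf 0,0,L').$$

The weights $\pi_k=(1+w)^{k-1}/A$ sum to 1. For each $j\le r$,
$$\sum_k\pi_k(1-u_k^j)=(1+w)^{j-1}-w\sum_{k<j}(1+w)^{k-1}=1 .$$
Hence $\sum_k\pi_ku_k=\mathbf 0$, and so $v_\pm\in\operatorname{conv}\mathcal V$.

For property 1, the vector $v_\pm-v+\mathbf 1$ begins with $\mathbf 1-u_k$. It ends with $(1,1)$, $(-wA,1+L')$ or $(1+L,1-L')$. Every entry $-wA$ comes after the entry $A$, so it is allowed. The entry $1-L'$ equals $-wA$ if $w\le1$, and it is at least $-w(1+L)$ if $w>1$. So it is allowed as well.

Property 2 is immediate. Property 3 follows from $1\le A\le m\rho_i$ and $L\le L'\le\rho_i$. □

### C.3 The Instances

Let $n=d-m-1$, so that $n-1\ge d/2$. Take $M$ and $\varepsilon$ from Lemma 4. For $v\in\mathbb R^m$ and $s\in\mathbb R^n$, define
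$$[v,s]=\Big(\tfrac12,\ 2\varepsilon v,\ \tfrac{s}{2M}\Big),\qquad b=\big(\tfrac14,\mathbf 0,\mathbf 0\big),\qquad\theta^j=\big(\tfrac12,\ \tfrac12\mathbf e_j,\ 2M\phi\big),$$
where $\mathbf e_j$ is the $j$-th basis vector. Then
$$\mu([v,s])=\big(\tfrac14+\langle\phi,s\rangle\big)\mathbf 1+\varepsilon v,\qquad\mu(b)=\tfrac18\mathbf 1.$$
All objectives receive the same standard Gaussian noise.

The *visible set* is $\mathcal Y=\{b\}\cup\{[v,s]:v\in\mathcal V,\ s\in\mathbb B\}$. For a typical $\phi$ and a sign $\sigma$, the arm set in round $t$ is $\mathcal Y\cup\{[v_\sigma,h_t]\}$. In the convex case we take its convex hull. The pairs $(s_u,o_u)$ that determine $h_t$ are read from past arms and rewards.

**Checking the Assumptions.** The bound on $T$ gives $\varepsilon\|v\|\le\frac18$ on $\operatorname{conv}\mathcal V$. Since $M\le\sqrt{2n}$ and $T\ge72d^3$, it also gives $M\|\phi\|\le2Mn/\sqrt T\le\frac13$. Assumption 2 follows.

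Measure gaps from $[v_\sigma,h_t]$. The baseline's gaps lie in $[0,1]$. By (4), for $s\in\mathbb B$,
$$\Delta_t([v,s])\ge\varepsilon(v_\sigma-v+\mathbf 1).\tag{5}$$
By property 1, every gap vector lies in $\mathcal K_w$. This includes the convex case, where each arm is a mixture of $b$, the hidden arm and one point $[v,s]$ with $v\in\operatorname{conv}\mathcal V$. So the hidden arm is lexicographically optimal, and Assumptions 3 and 4 hold.

**Coupling.** Fix an oracle for $\mathcal Y$. The instance's oracle gives the same answer whenever that answer is optimal, and otherwise returns the hidden arm. Let $q''$ denote the last $n$ coordinates of a query. Since $v_\sigma\in\operatorname{conv}\mathcal V$, the two oracles agree whenever $\langle q'',h_t\rangle\le\|q''\|$.

Run the learner with the oracle for $\mathcal Y$. It plays in $\operatorname{conv}\mathcal Y$, and each reward vector is a known vector plus $o_t\mathbf 1$. This run is therefore a strategy for the probing experiment, with the $q''$ as listed vectors. Fix $\phi$ as in Lemma 4, and use the same seed and noise in all runs. On $\mathcal H$, by induction over the queries, the runs on both instances $\sigma=\pm$ coincide with this one.

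**Conclusion.** Use subscripts $\pm$ for the two instances. We claim that every $x\in\operatorname{conv}\mathcal Y$ satisfies
$$\Delta^{i-1}_{t,+}(x)/L+\Delta^i_{t,-}(x)/L'\ge\varepsilon .$$
For $x=[v,s]$, this follows from (5) and property 2. For the baseline, use $\Delta_t(b)\ge\frac18\mathbf 1+\varepsilon v_\sigma\ge\varepsilon(v_\sigma-v)$, for any $v\in\mathcal V$. Linearity gives the rest. The same inequalities show that $\Delta^{i-1}_{t,+}$ and $\Delta^i_{t,-}$ are nonnegative on all arms of their respective instances.

On $\mathcal H$ we thus have $R^{i-1}_+(T)/L+R^i_-(T)/L'\ge\varepsilon T$. For one of the two signs and the corresponding $j$, it follows that $R^j(T)\ge\rho_j\varepsilon T/4$ with probability at least $3/8$.

Lemma 4(b) now gives part (b). For part (a), put $\Lambda=\log(32TQ)\le3\log Q$. If $\Lambda\le2^{-14}n$, use Lemma 4(a). Otherwise $d^{3/2}/\sqrt{\log Q}=O(d)$, and part (b) suffices because $(TQ)^{-4/d}\ge e^{-8}$. □

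## D Proof of Theorem 3

Let $n=d-2$. We will choose a horizon $T_0\le T$, a radius $M\ge1$ and a number $a\in[\alpha,\sqrt2\alpha]$, such that $M\|\phi\|\le\frac13$ for typical $\phi$. Define
$$[\lambda,s]=\big(\tfrac12,\tfrac\lambda2,\tfrac s{2M}\big),\qquad\theta^1=\big(\tfrac12,\tfrac23,\mathbf 0\big),\qquad\theta^2=\big(\tfrac12,-2a,2M\phi\big).$$
The rewards are
$$\mu^1=\tfrac14+\tfrac\lambda3,\qquad\mu^2=\tfrac14-a\lambda+\langle\phi,s\rangle .$$
The two objectives have independent standard Gaussian noise, so only the second carries information about $\phi$. The visible set is the cone $\mathcal Y=\{[\lambda,s]:\|s\|\le\lambda\le1\}$, and the baseline is its apex $[0,\mathbf 0]$.

In each case below, a single arm maximizes both objectives. All gaps are then nonnegative, and Assumptions 1–4 hold for every $w$, with $\mu_\ell=\frac14$ and $\Delta_u=\frac13$. The cumulative constraint on the second objective at time $T_0$ reads
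$$a\sum_{t\le T_0}\lambda_t\le\frac{\alpha T_0}4+\sum_{t\le T_0}\langle\phi,s_t\rangle .\tag{6}$$

We find a typical $\phi$ and an event of probability at least $3/4$ on which (6) implies $\sum_{t\le T_0}\lambda_t\le T_0/2$. A safe learner then has $R^1(T)\ge T_0/6$ with probability at least $\frac34-\frac1{10}>\frac12$.

**Part (b).** Let the arm set be $\mathcal Y$. Take
$$M=1,\qquad T_0=\Big\lfloor\frac{n^2}{2^{16}\alpha^2}\Big\rfloor,\qquad\tau^2=\frac n{2^{14}T_0},\qquad a=\frac{\tau\sqrt n}2 .$$
A typical $\phi$ has $a\le\|\phi\|\le4a\le\frac13$, so $[1,\phi/\|\phi\|]$ maximizes both objectives.

The learner is a strategy for the probing experiment with this value of $\tau$. Since $I-S_t\preceq\tau^2\sum_{u<t}s_us_u^\top$, for $t\le T_0$ we have
$$\mathbb E\|\hat\phi_t\|^2=\tau^2\,\mathbb E\operatorname{tr}(I-S_t)\le\tau^4T_0=2^{-14}\tau^2n .$$
Using $n\ge2^{14}$, we get $\mathbb E|\langle\phi,s_t\rangle|\le\mathbb E\|\hat\phi_t\|+\tau\le a/32$.

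By Markov's inequality, $\sum_{t\le T_0}\langle\phi,s_t\rangle\le aT_0/4$ with probability at least $7/8$ under the prior. For some typical $\phi$, this event has probability at least $3/4$. On it, (6) and $a\ge\alpha$ give $\sum_{t\le T_0}\lambda_t\le T_0/2$.

**Part (a).** Let $\Lambda=\log(32TQ)$, which lies between $\log Q$ and $3\log Q$. If $\Lambda>2^{-14}n$, then $d\le D=O(d)$ and part (b) applies.

Otherwise let $T_0=\lfloor n^3/(64\Lambda\alpha^2)\rfloor$. Apply Lemma 4(a) with horizon $T_0$, and set $a=\varepsilon$. A typical $\phi$ has $\|\phi\|\le a/8$ and $M\|\phi\|\le16\sqrt2\,a\le32\alpha\le\frac13$.

For $t\le T_0$, let the arm set be the convex hull of $\mathcal Y$ and $[1,h_t]$, and keep it fixed afterwards. By (4), $[1,h_t]$ maximizes both objectives. Define the oracle and the coupling as in Appendix C.3.

On $\mathcal H$, the learner plays in $\mathcal Y$ up to time $T_0$, so $\langle\phi,s_t\rangle\le a\lambda_t/8$. Then (6) gives
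$$\sum_{t\le T_0}\lambda_t\le\frac{2\alpha T_0}{7a}\le\frac{T_0}2.$$
Since $T_0=\Omega(D^2/\alpha^2)$ in both parts, the theorem follows. □
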